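# Micro-randomized Trials with Control Variables: Worst-Case Variance and Attainable Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-randomized trials (MRTs) are sized without control variables and then analyzed with them. In a conventional 1:1 trial, controls that explain a fraction $R^2$ of the outcome variance multiply the required sample size by $1-R^2$. We determine what replaces this rule in an MRT with categorical treatments, under the working assumptions of Lin and Qian (2025), with constant randomization probabilities, constant effects and full availability.

For every contrast, least squares adjustment multiplies the asymptotic variance by a factor between $(1-R)^2$ and $(1+R)^2$. Both ends are approached in long trials, even when the outcomes are i.i.d. normal and independent of the treatments. When carryover lasts $m$ decision points, we find the exact long-trial worst case for comparisons of two equally likely groups of levels. If the two groups exhaust the levels, it is $1+R^2-2R\cos\phi_m$, where $\phi_m=\min\{\pi,(m+1)\arccos R^{1/(m+1)}\}$. In that case, for long trials and small effects, the smallest sample size multiplier that any test can guarantee is $\sin^2\min(\phi_m,\pi/2)$, and a simple estimator attains it. With unrestricted carryover, no $R<1$ guarantees any saving in this limit.

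## 1 Introduction

In a micro-randomized trial (MRT), each participant is randomized at many decision points among several intervention options (Liao et al., 2016). The standard analysis is weighted and centered least squares (WCLS; Boruvka et al., 2018). Lin and Qian (2025) extended WCLS to categorical treatments and derived a sample size formula. Lin and Qian (2026) treat binary outcomes.

The formula describes a test that adjusts only for functions of time. Actual analyses also adjust for control variables such as location or recent activity. Remark 2 of Lin and Qian (2025) describes this as a usual source of extra power and leaves its size open. We ask how much the extra power can be relied on, and in particular how far the formula can be lowered when the controls are known to explain a fraction $R^2$ of the variance.

With one decision point the answer is well understood. Under 1:1 randomization, adjustment multiplies the variance by $1-R^2$ even if the model is wrong (Yang and Tsiatis, 2001), and this factor is used in planning (Borm et al., 2007). With unequal allocation or more than two arms, adjustment can do harm (Freedman, 2008; Ye et al., 2023). Treatment-by-covariate interactions remove that harm (W. Lin, 2013).

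For MRTs, Shi, Wu and Dempsey (2023) and Shi and Dempsey (2025) propose more efficient adjustments. Cheng, Bell and Qian (2026) derive an efficiency bound, and estimators attaining it, under conditions that hold when there is no carryover and no omitted effect moderation. Pankratev (2026) tunes covariate adjustment for power in switchback experiments. To our knowledge, neither the worst case of adjustment in an MRT nor the saving that $R^2$ guarantees has been determined.

We study both questions for constant randomization probabilities, constant effects and participants who are always available. The working assumptions make the terms of the unadjusted estimating function uncorrelated over time. They do not prevent an earlier treatment from interacting with an earlier control variable to modify the current effect. We show that such interactions can make adjustment harmful even under 1:1 randomization with a correctly specified regression. The exact extent of the harm is the solution of an extremal problem for polynomials on the unit circle, whose degree is the length of the carryover. The same laws give lower bounds for all tests.

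Section 2 sets up the problem. Section 3 gives the worst-case variance of adjusted WCLS. Section 4 gives the sample size bounds. Section 5 evaluates the results for the HeartSteps design, and Section 6 discusses their limits. Proofs are in Supplementary Material A and B.

## 2 Definition and Assumptions

### 2.1 Notation

We observe $n$ i.i.d. participants at $T$ decision points. At time $t$ the history is $H_t$, the treatment is $A_t\in\{0,\dots,K\}$, and the proximal outcome $Y_t$ is part of $H_{t+1}$. Participants are always available. Treatments are sequentially randomized with $P(A_t=k\mid H_t)=p(k)>0$. We write $\mathbb P_n$ for the average over participants.

The marginal excursion effect of level $k$ is $E(Y_t\mid A_t=k)-E(Y_t\mid A_t=0)$. A linear combination of these effects has the form
$$\theta=\sum_{k=0}^K \ell_k\,E(Y_t\mid A_t=k),\qquad \sum_{k=0}^K\ell_k=0 .$$
We scale $\ell$ so that $\sum_k\ell_k^2/p(k)=1$, and put $c(k)=\ell_k/p(k)$ and $c_t=c(A_t)$. Thus $Ec_t=0$ and $Ec_t^2=1$. Let $r_t=Y_t-E(Y_t\mid A_t)$.

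### 2.2 Working assumptions and control variables

We keep the labels of Lin and Qian (2025).

- **(WA-a)** The marginal excursion effects do not depend on $t$.
- **(WA-b)** $E(Y_t)=g_t^\top\alpha$ for a known nonrandom vector $g_t$.
- **(WA-c)** $\operatorname{Var}(Y_t\mid A_t=k)=\sigma^2$ for all $t$ and all $0\le k\le K$.
- **(WA-g)** For $u<t$, $E(r_tr_u\mid A_t,A_u)$ does not depend on $(A_t,A_u)$.

Their formula is proved under (WA-g), which permits serial correlation. It follows from their more interpretable **(WA-e)**, which says that $E(Y_t\mid A_t,A_u,Y_u)$ does not depend on $Y_u$. Their assumptions on availability hold trivially here. We take $\sigma=1$ without loss of generality.

WCLS is now least squares, pooled over $t$, of $Y_t$ on the centered indicators $\mathbb 1(A_t=k)-p(k)$ and a vector of controls. Let $\hat\theta_0$ be the estimator with controls $g_t$. Let $\hat\theta_1$ be the estimator with controls $g_t(H_t)$, a vector that contains $g_t$ and may include lagged outcomes. We assume finite fourth moments and invertible pooled Gram matrices.

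Let $(G_t)$ be the projection of $(r_t)$ on the span of the controls, in the inner product $T^{-1}\sum_tE(a_tb_t)$. The explained fraction $R^2$ is defined by
$$R^2=\frac1T\sum_t E G_t^2=\frac1T\sum_tE(G_tr_t),\qquad R\ge0. \tag{1}$$
For $0<R<1$, let $\mathcal P(R)$ be the class of laws, each with its control vector, that satisfy the four assumptions and (1).

### 2.3 The variance ratio

Put
$$\xi_t=c_tr_t,\qquad N_t=c_tG_t,\qquad S=\sum_t\xi_t,\qquad N=\sum_tN_t .$$
By Theorem 1 of Lin and Qian (2025) and its proof, $\hat\theta_0$ and $\hat\theta_1$ are asymptotically linear with influence functions $S/T$ and $(S-N)/T$. To see this, note that inverting the covariance matrix of the centered indicators turns the $k$th indicator into $\mathbb 1(A_t=k)/p(k)-\mathbb 1(A_t=0)/p(0)$.

By (WA-c) and (WA-g), the $\xi_t$ are orthonormal. The $N_t$ are martingale differences. Hence $ES^2=T$ and $EN^2=TR^2$, and the ratio of the adjusted to the unadjusted asymptotic variance is
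$$\Gamma=1+R^2-2R\kappa,\qquad \kappa=\operatorname{corr}(S,N). \tag{2}$$
The Lin–Qian formula uses the noncentrality $nT\theta^2$. The adjusted test has noncentrality $nT\theta^2/\Gamma$, so for small effects $\Gamma$ multiplies the required sample size. The conventional rule $1-R^2$ corresponds to $\kappa=R$.

## 3 Variance of the Adjusted Estimator

### 3.1 Unrestricted carryover

**Theorem 1 (Range of the variance ratio).** *Fix any randomization probabilities, any contrast and $0<R<1$.*

*(i) Every law in $\mathcal P(R)$ has $(1-R)^2\le\Gamma\le(1+R)^2$.*

*(ii) For every $\phi\in[0,\pi]$ and every $T$, some law in $\mathcal P(R)$ satisfies*
$$\bigl|\Gamma-(1+R^2-2R\cos\phi)\bigr|\le 2R\sqrt{\frac{1+R}{(1-R)T}} .$$
*Under this law the $Y_t$ are i.i.d. $N(0,1)$ and independent of the treatments, so (WA-e) holds. The controls are $(1,Z_t)$, where the $Z_t$ are also i.i.d. $N(0,1)$ and independent of the treatments.*

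Adjustment can therefore nearly quadruple the required sample size, and it cannot do worse. Since (i) holds for all contrasts, it also holds in the Loewner order for the covariance matrices of the vector of effects. It thus bounds the noncentrality of every Wald test of several contrasts. The examples have $\theta=0$, but adding $\delta c_t$ to $Y_t$ gives $\theta=\delta$ with the same $\Gamma$.

### 3.2 Carryover of bounded length

Let $D_t=E(\xi_t\mid H_t)$. This is the amount by which the contrast given the history deviates from $\theta$.

- **(C$_m$)** $E(D_t\mid H_u,A_u)=E(D_t\mid H_u)$ whenever $t-u>m$.

Under (C$_m$), a treatment given more than $m$ decision points ago does not alter the current contrast on average. Additive delayed effects are unrestricted. The condition holds if the potential outcome at $t$ depends only on the treatments at $t-m,\dots,t$, which is the usual assumption in switchback experiments (Bojinov et al., 2023). Let $\mathcal P_m(R)$ be the part of $\mathcal P(R)$ that satisfies (C$_m$).

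Call a contrast *evenly split with weight $w\in(0,1]$* if $c$ takes only the values $0$ and $\pm w^{-1/2}$. Such a contrast compares two groups of levels, each assigned with probability $w/2$. A binary 1:1 trial has $w=1$. A comparison of two equally likely levels in the presence of further levels has $w<1$.

Call $(\psi,\omega)\in[0,\pi]\times[0,\pi/2)$ *feasible* if $s=\cos^m\omega$ and $\rho=s\cos\psi$ satisfy
$$|R-w\rho|\le1-w,\qquad s^2\ge1-w+w\rho^2 . \tag{3}$$
Define
$$\phi_m=\min\Bigl\{\pi,\ \max_{\text{feasible}}(\psi+m\omega)\Bigr\},\qquad \Gamma_m=1+R^2-2R\cos\phi_m .$$

**Theorem 2 (Worst case under carryover of length $m$).** *Let the contrast be evenly split with weight $w$, and let $0<R<1$ and $0\le m<T$.*

*(i) Every law in $\mathcal P_m(R)$ has $\kappa\ge\cos\phi_m$, and hence $\Gamma\le\Gamma_m$.*

*(ii) Some law in $\mathcal P_m(R)$ has $\Gamma\ge\Gamma_m-2Rm/T$. Under it, the working model for $E(Y_t\mid H_t)$ is correct. If $w=1$, its outcomes are i.i.d. $N(0,1)$ and independent of the treatments, and its potential outcome at $t$ depends only on the treatments at $t-m,\dots,t$.*

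*(iii) If $R\ge1-w$, the maximum defining $\phi_m$ is attained at*
$$\rho=\frac{R-1+w}{w},\qquad s=\max\Bigl\{\rho^{m/(m+1)},\ \sqrt{1-w+w\rho^2}\Bigr\},$$
*with $s=1$ when $m=0$. In particular, for $w=1$,*
$$\phi_m=\min\bigl\{\pi,\ (m+1)\arccos R^{1/(m+1)}\bigr\}. \tag{4}$$

For $w=1$, the case $m=0$ recovers $1-R^2$. One lag of carryover gives $\Gamma_1=(1-R)(1+3R)$, which exceeds $1$ for every $R<2/3$.

**Remark 1 (An example).** Let $c_t=\pm1$ be fair signs, let $Z_t$ and $e_t$ be independent standard normals, and set
$$Y_t=\tfrac12(Z_t+e_t)+\tfrac12c_tc_{t-1}(e_{t-1}-Z_{t-1}).$$
The outcomes are i.i.d. $N(0,1)$, and $E(Y_t\mid H_t)=Z_t/2$, so $R^2=1/4$. Apart from boundary terms, $S=\sum_tc_te_t$. Each covariate has already canceled out of $S$ through the next decision point. Adjustment puts it back, and $\Gamma\to5/4$ rather than $3/4$.

**Remark 2 (Better outcome models do not help).** Take $K=1$ and $p(1)=1/2$. The doubly robust estimators of Shi and Dempsey (2025) and Cheng et al. (2026), given the true regression, subtract $\frac12\sum_kE(Y_t\mid H_t,A_t=k)$ from $Y_t$. Under the law in Theorem 2(ii) this equals $G_t$, and their time weights are constant. They therefore have the same variance as $\hat\theta_1$. This law lies outside the conditions of their efficiency results whenever $\Gamma>1$.

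## 4 Sample Size with Control Variables

The harm is easy to avoid. Let $\hat r_{0t}$ and $\hat r_{1t}$ be the residuals of the two fits. Put $\hat S=\sum_tc_t\hat r_{0t}$ and $\hat N=\sum_tc_t(\hat r_{0t}-\hat r_{1t})$, and define
$$\hat\theta_*=\hat\theta_0+\frac{\mathbb P_n\hat S\hat N}{\mathbb P_n\hat N^2}\,(\hat\theta_1-\hat\theta_0). \tag{5}$$
This is a standard control variate correction, as in Rubin and van der Laan (2008), fitted across participants. The question is whether any other procedure can guarantee more.

Fix a level $\eta$, and let $\Psi(\lambda)$ be the power of the $\chi^2_1$ test at noncentrality $\lambda$. We say that a class *rules out multipliers below $\Gamma_*$* if it contains a family $\{P_\delta\}$ with $\theta(P_\delta)=\delta$ and the following property. Every sequence of tests with asymptotic size at most $\eta$ under $P_0$ satisfies, for all $x>0$,
$$\limsup_{n\to\infty}\ \min_{\delta=\pm x/\sqrt n}P_\delta(\text{reject})\le\Psi(Tx^2/\Gamma_*). \tag{6}$$
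The tests may use all the data in any way. For small effects, (6) says that each of them needs at least $\Gamma_*$ times the Lin–Qian sample size.

**Theorem 3 (Guaranteed sample size multiplier).** *Let $0<R<1$. In statements about $\mathcal P_m(R)$, let the contrast be evenly split, let $m<T$, and put $\bar\phi_m=\min(\phi_m,\pi/2)$.*

*(i) The variance ratio of $\hat\theta_*$ to $\hat\theta_0$ is $1-\kappa^2$. It is at most $1$ on $\mathcal P(R)$ and at most $\sin^2\bar\phi_m$ on $\mathcal P_m(R)$.*

*(ii) For every design and contrast, $\mathcal P(R)$ rules out multipliers below $T/\{T+(1+R)/(1-R)\}$.*

*(iii) If $w=1$, then $\mathcal P_m(R)$ rules out multipliers below $\{T/(T+m)\}\sin^2\bar\phi_m$.*

*(iv) If $R\le1-w$, then $\mathcal P_0(R)$ already rules out multipliers below $1$.*

*The laws used in (ii)–(iv) satisfy (WA-e).*

The upper and lower bounds agree as $T\to\infty$. Part (ii) shows that, without a restriction on carryover, the formula of Lin and Qian cannot be lowered in long trials, however predictive the controls are.

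For $w=1$, parts (i) and (iii) show that a saving can be guaranteed in the limit if and only if
$$R>\cos^{m+1}\frac{\pi}{2(m+1)} . \tag{7}$$
This requires $R^2>1/4$ for $m=1$, $R^2>27/64$ for $m=2$, and $R^2$ above about $0.66$ for $m=5$. Part (iv) is specific to categorical treatments: the controls may predict the outcome only under levels outside the comparison.

In practice, a trial sized by the Lin–Qian formula can be analyzed with (5) at no asymptotic loss of power. A smaller trial is justified by $R^2$ only together with further information, such as a bound on carryover.

## 5 Design Example

HeartSteps (Klasnja et al., 2019) has $T=210$ and assigns no suggestion, a walking suggestion and an anti-sedentary suggestion with probabilities $0.4$, $0.3$ and $0.3$. The comparison of the two suggestions is evenly split with $w=0.6$. For this comparison, with full availability, Lin and Qian (2025) obtain $n=93$ for 80% power. Table 1 evaluates our formulas at two hypothetical values of $R^2$.

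**Table 1.** Worst-case multiplier for $\hat\theta_1$, with the multiplier guaranteed by $\hat\theta_*$ in parentheses.

| $w$ | $R^2$ | $m=0$ | $m=1$ | $m=2$ | $m=5$ | unrestricted |
|---|---|---|---|---|---|---|
| 1 | 0.25 | 0.75 (0.75) | 1.25 (1) | 1.63 (1) | 2.20 (1) | 2.25 (1) |
| 1 | 0.49 | 0.51 (0.51) | 0.93 (0.84) | 1.30 (0.98) | 2.13 (1) | 2.89 (1) |
| 0.6 | 0.25 | 1.08 (0.97) | 1.82 (1) | 2.10 (1) | 2.25 (1) | 2.25 (1) |
| 0.6 | 0.49 | 0.79 (0.75) | 1.48 (1.00) | 1.94 (1) | 2.65 (1) | 2.89 (1) |

At $T=210$, the worst cases for finite $m$ are attained to within $0.04$. With $R^2=0.25$, the conventional rule suggests that 70 participants suffice. With one lag of carryover, adjusted WCLS can instead need about 170. At the planned size, its power under the normal approximation can fall to about 55%. These are worst cases for the design, not estimates from the HeartSteps data.

## 6 Discussion

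The value of a control variable in an MRT depends on $\kappa$, a correlation between participant-level sums. A pooled regression reports only $R$. Under the working assumptions, we have found how small $\kappa$ can be for a given $R$: for all contrasts when carryover is unrestricted, and for evenly split contrasts when it is bounded. The results do not contradict the power guarantee of Lin and Qian (2025), which concerns the unadjusted test. They show that the guarantee does not extend to the adjusted test.

Three questions remain open. For $w<1$, $R>1-w$ and finite $m$, we have not shown that $\hat\theta_*$ gives the best guarantee among all tests. We have not treated partial availability, or effects and probabilities that vary over time. Finally, our results are asymptotic in $n$, and the small-sample cost of estimating the coefficient in (5) is not quantified.

---

# Supplementary Material

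## A Technical Details for Section 3

### A.1 Lemmas

The degree reduction in Lemma A.1 and the product in Lemma A.2 are the standard factorization of lossless filters (Vaidyanathan, 1993). Our examples are treatment-dependent versions of all-pass time series (Breidt et al., 2001). The constant in (7) occurs in the inequality of Lachance et al. (1979) for polynomials with a zero on the unit circle.

**Lemma A.1.** *Let $V$ be a polynomial with values in a complex Hilbert space, with $\|V(z)\|=1$ for $|z|=1$ and $V(0)\ne0$. Let $\mathbf e$ be a unit vector such that $Q=\langle V,\mathbf e\rangle$ has real coefficients and degree at most $m$. Then there are $\psi\in[0,\pi]$ and $\omega\in[0,\pi/2)$ such that, with $s=\cos^m\omega$,*
$$s\ge\|V(0)\|,\qquad Q(0)=s\cos\psi,\qquad \arccos Q(1)\le\psi+m\omega .$$

*Proof.* On the unit circle, $1-|Q|^2$ is a nonnegative cosine polynomial of degree at most $m$. By the Fejér–Riesz theorem it equals $|\tilde Q|^2$, where $\tilde Q$ is a real polynomial of degree at most $m$ that is identically zero or has no zeros in the open unit disk.

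For a unit vector $\mathbf a\perp\mathbf e$, we have $|\langle V,\mathbf a\rangle|\le|\tilde Q|$ on the circle. If $\tilde Q\not\equiv0$, the rational function $\langle V,\mathbf a\rangle/\tilde Q$ therefore has no pole in the closed disk. The maximum principle gives $|\langle V(0),\mathbf a\rangle|\le|\tilde Q(0)|$. This also holds if $\tilde Q\equiv0$. Hence $U=(Q,\tilde Q)^\top$ has unit norm on the circle, and $s:=|U(0)|\ge\|V(0)\|>0$.

Suppose $U$ has degree $d\ge1$ and coefficients $U_0,\dots,U_d\in\mathbb R^2$. The coefficient of $z^d$ in $|U|^2$ shows that $U_0\perp U_d$. Let $\Pi$ be the orthogonal projection on the line through $U_0$, and put
$$U^{(1)}(z)=\Pi U(z)+z^{-1}(I-\Pi)U(z).$$
This is a real polynomial of degree at most $d-1$ with unit norm on the circle. It satisfies $U^{(1)}(1)=U(1)$ and $U(0)=\Pi U^{(1)}(0)$.

Repeat this step until the polynomial is constant. We find that $U(0)$ is obtained from the unit vector $U(1)$ by at most $m$ orthogonal projections. Let $\omega_1,\dots,\omega_m\in[0,\pi/2)$ be the angles through which they turn, padded with zeros. Then $s=\prod_j\cos\omega_j$.

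Define $\omega$ by $\cos^m\omega=s$, taking $\omega=0$ if $m=0$. Concavity of $\log\cos$ gives $\sum_j\omega_j\le m\omega$. Let $\psi$ be the angle between $(1,0)^\top$ and $U(0)$. The triangle inequality for angles gives $\arccos Q(1)\le\psi+m\omega$. ∎

**Lemma A.2.** *For any $\psi$ and $\omega$ there is a polynomial $v(z)=\sum_{j=0}^mv_jz^j$ with $v_j\in\mathbb R^2$ such that $|v(z)|=1$ for $|z|=1$, $|v'(1)|\le m$, and*
$$v_0=\cos^m\omega\,(\cos\psi,\sin\psi)^\top,\qquad v(1)=\bigl(\cos(\psi+m\omega),\sin(\psi+m\omega)\bigr)^\top .$$

*Proof.* Let $y_j$ be the unit vector at angle $\psi+j\omega$, and let $\Pi_j=y_jy_j^\top$. Set
$$v(z)=\{\Pi_0+z(I-\Pi_0)\}\cdots\{\Pi_{m-1}+z(I-\Pi_{m-1})\}\,y_m .$$
Each factor is unitary on the circle and equals $I$ at $z=1$. Also $v(0)=\Pi_0\cdots\Pi_{m-1}y_m=\cos^m\omega\,y_0$, and $v'(1)=\sum_{j<m}(I-\Pi_j)y_m$. ∎

### A.2 Proof of Theorem 1

Part (i) is (2) together with $|\kappa|\le1$. We prove (ii).

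**Step 1: Construction.** Let $W_1$ and all $Z_t,e_t$ be independent standard normals, independent of the treatments. The variable $Z_t$ is recorded in $H_t$, while $e_t$ and $W_t$ are latent. Put $\zeta_t=(Z_t,e_t)^\top$, $y=(\cos\phi,\sin\phi)^\top$ and $\nu^2=(1-R)/(1+R)$ with $\nu>0$. For a unit vector $d\in\mathbb R^2$ to be chosen, define
$$J_t=\frac{2(d^\top\zeta_t-\nu c_tW_t)}{1+\nu^2c_t^2},\qquad Y_t=y^\top(\zeta_t-J_td),\qquad W_{t+1}=W_t+\nu c_tJ_t. \tag{A.1}$$
The map $(\zeta_t,W_t)\mapsto(\zeta_t-J_td,W_{t+1})$ is the reflection of $\mathbb R^3$ with normal $(d,-\nu c_t)$. By induction, given all treatments, $Y_1,\dots,Y_t,W_{t+1}$ are independent standard normals. All working assumptions therefore hold.

**Step 2: Choice of $d$.** Let $\gamma=E(1+\nu^2c_t^2)^{-1}$. By Jensen's inequality, $(1+R)/2\le\gamma\le1$. For $d=(\cos a,\sin a)^\top$,
$$E(Y_tZ_t)=\cos\phi-2\gamma\,(y^\top d)\cos a=(1-\gamma)\cos\phi-\gamma\cos(2a-\phi).$$
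As $a$ varies, this covers $[-(2\gamma-1),2\gamma-1]$, which contains $R$. Choose $a$ so that $E(Y_tZ_t)=R$. Then $G_t=RZ_t$, and the law lies in $\mathcal P(R)$.

**Step 3: Computing $\kappa$.** The last equation in (A.1) telescopes, so
$$S=\sum_tc_t\,y^\top\zeta_t-\frac{y^\top d}{\nu}(W_{T+1}-W_1).$$
Now $\kappa=T^{-1}E(S\sum_tc_tZ_t)$. The first term of $S$ contributes $\cos\phi$. The variable $W_1$ contributes nothing, and $W_{T+1}$ has unit variance. Hence $|\kappa-\cos\phi|\le1/(\nu\sqrt T)$, and (2) completes the proof. ∎

### A.3 Proof of Theorem 2

**Step 1: A polynomial attached to the law.** Let $\mathcal F_u=\sigma(H_{u+1})$ for $0\le u\le T$, where $H_{T+1}$ is the whole record, and let $\mathcal F_{-1}$ be trivial. Let $\Delta_u=E(\cdot\mid\mathcal F_u)-E(\cdot\mid\mathcal F_{u-1})$. In the direct sum of $T+1$ copies of complex $L^2$, define
$$V(z)=\frac1{\sqrt T}\Bigl(\sum_{t=\max(u,1)}^Tz^{t-u}\Delta_u\xi_t\Bigr)_{u=0}^T,\qquad \mathbf e=\frac{(0,N_1,\dots,N_T)}{R\sqrt T}.$$
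The $\Delta_u$ are mutually orthogonal projections, $E\xi_t=0$, and $\Delta_u\xi_t=0$ for $u>t$. So for $|z|=1$,
$$\|V(z)\|^2=\frac1TE\Bigl|\sum_tz^t\xi_t\Bigr|^2=1,$$
because the $\xi_t$ are orthonormal. Also $\|\mathbf e\|=1$. Since $\Delta_uN_u=N_u$,
$$Q(z):=\langle V(z),\mathbf e\rangle=\frac1{RT}\sum_{u\le t}z^{t-u}E(\xi_tN_u).$$
For $t<u$, we have $E(\xi_tN_u)=0$ because $E(N_u\mid H_u)=0$. Thus $Q(1)=\kappa$. For $t-u>m$, condition (C$_m$) gives
$$E(\xi_tN_u)=E\{E(D_t\mid H_u,A_u)N_u\}=E\{E(D_t\mid H_u)N_u\}=0 .$$
Thus $Q$ has degree at most $m$.

**Step 2: Constraints at $z=0$.** Put $\rho=Q(0)=(RT)^{-1}\sum_tE(c_t^2r_tG_t)$. Since $wc_t^2=\mathbb 1(c_t\ne0)$, equation (1) gives
$$R-w\rho=\frac1{RT}\sum_tE\{\mathbb 1(c_t=0)\,r_tG_t\}.$$
By Cauchy–Schwarz, (WA-c) and the independence of $A_t$ and $H_t$, this is at most $1-w$ in absolute value.

Let $\bar D^2=T^{-1}\sum_tED_t^2$, so that $\|V(0)\|^2=1-\bar D^2$. Consider the semi-inner product $T^{-1}\sum_tE(c_t^2a_tb_t)$, and recall that $c_t^3=c_t/w$. The sequences $(r_t)$ and $(G_t/R)$ have unit norm and inner product $\rho$. The sequence $(c_tD_t)$ is orthogonal to $(G_t/R)$. Its squared norm and its inner product with $(r_t)$ both equal $\bar D^2/w$. Bessel's inequality gives $\rho^2+\bar D^2/w\le1$, that is,
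$$\|V(0)\|^2\ge1-w+w\rho^2 .$$
The right side is positive, since $\rho=R$ when $w=1$. Lemma A.1 now yields a feasible pair with $\arccos\kappa\le\psi+m\omega$. This proves (i).

**Step 3: A law for each feasible pair.** Fix a feasible $(\psi,\omega)$ with its $s$ and $\rho$, and take $v$ from Lemma A.2. By (3),
$$\varepsilon^2:=1-\rho^2-(1-s^2)/w\ge0,$$
and if $w<1$ then $\rho_0:=(R-w\rho)/(1-w)\in[-1,1]$. Take $\varepsilon\ge0$.

Let $Z_t,e_t$ be as in A.2. Let $\zeta_{1-m},\dots,\zeta_0$ be latent independent $N(0,I_2)$ vectors, independent of everything else. For $t\ge1$, define recursively $B_t=\sum_{j=1}^mv_j^\top\zeta_{t-j}$,
$$Y_t=\begin{cases}\rho Z_t+c_tB_t+\varepsilon e_t,&c_t\ne0,\\ \rho_0Z_t+\sqrt{1-\rho_0^2}\,e_t,&c_t=0,\end{cases}
\qquad
\zeta_t=\Bigl(c_tZ_t,\ \frac{(c_t^2-1)B_t+\varepsilon c_te_t}{\sqrt{s^2-\rho^2}}\Bigr)^\top. \tag{A.2}$$
If $s^2=\rho^2$, then (3) forces $w=1$ or $s=1$, and the numerator vanishes. In that case take $c_te_t$ as the second coordinate.

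Let $\mathcal G_t$ be generated by the initial vectors and by $(Z_u,A_u,e_u)_{u\le t}$. We claim that the $\zeta_t$ are $\mathcal G_t$-martingale differences with identity covariance. If this holds before time $t$, then $EB_t^2=1-s^2$ by Parseval's identity. The numerator in (A.2) then has conditional mean zero and is uncorrelated with $c_tZ_t$. Its variance is
$$(1/w-1)(1-s^2)+\varepsilon^2=s^2-\rho^2 .$$
This proves the claim by induction.

It follows that $E(Y_t\mid A_t)=0$ and $\operatorname{Var}(Y_t\mid A_t)=1$. Since $v_0=(\rho,\sqrt{s^2-\rho^2})^\top$,
$$\xi_t=c_tY_t=\sum_{j=0}^mv_j^\top\zeta_{t-j}. \tag{A.3}$$
The $\xi_t$ are orthonormal because $|v|=1$ on the circle. By (A.3), $E(\xi_t\mid\mathcal G_u)=0$ for $t-u>m$, which gives (C$_m$). Also
$$E(Y_t\mid H_t)=\{w\rho+(1-w)\rho_0\}Z_t=RZ_t .$$
So with controls $(1,Z_t)$, the working model is correct and $G_t=RZ_t$.

It remains to check (WA-g). For $u<t$,
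$$E(Y_tY_u\mid A_t,A_u)=c_t\,E(B_tY_u\mid A_u).$$
Both $B_t$ and $\xi_u$ are functions of the initial vectors and the triples $(c_j^2,c_jZ_j,c_je_j)$. There are two cases.

- If $c(k)=0$, then given $A_u=k$, the outcome $Y_u$ is a centered function of $(Z_u,e_u)$, and $B_t$ does not involve these variables. The conditional expectation is zero.
- If $c(k)\ne0$, then $Y_u=\xi_u/c(k)$ given $A_u=k$. By symmetry of the normal law, the triples have the same conditional law for all such $k$. Since $\xi_u=0$ when $c_u=0$, we get $E(B_t\xi_u\mid A_u=k)=E(B_t\xi_u)/w=E(\xi_t\xi_u)/w=0$.

Hence (WA-g) holds, and the law lies in $\mathcal P_m(R)$.

If $w=1$, then $\zeta_t=c_t(Z_t,e_t)^\top$ for $t\ge1$. Given the treatments, these are i.i.d. standard normal vectors. So the $\xi_t$, and with them the $Y_t=c_t\xi_t$, are conditionally i.i.d. $N(0,1)$. By (A.3), $Y_t$ involves only $A_{t-m},\dots,A_t$.

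**Step 4: Attaining the bound.** Write $v_{j1}$ for the first coordinate of $v_j$. By (A.3),
$$\kappa=\frac1T\sum_{j=0}^m(T-j)v_{j1},\qquad\text{so}\qquad|\kappa-\cos(\psi+m\omega)|\le\frac{|v'(1)|}{T}\le\frac mT .$$
The maximum defining $\phi_m$ exists by compactness, since (3) bounds $s$ away from zero. Start at a maximizer, keep $\rho$ fixed, and decrease $\omega$ to $0$. The pair stays feasible, and $\psi+m\omega$ moves continuously to $\arccos\rho\le\pi$. Hence some feasible pair has $\psi+m\omega=\phi_m$. With (2), this proves (ii).

**Step 5: Closed form.** If $R\ge1-w$, every feasible $\rho$ is at least $\rho_*=(R-1+w)/w\ge0$. Lowering $\rho$ to $\rho_*$ at fixed $s$ preserves (3) and increases $\psi$. This settles $m=0$.

For $m\ge1$ and $\rho_*>0$, along the curve $\cos\psi\cos^m\omega=\rho_*$ we have
$$\frac{d}{d\omega}(\psi+m\omega)=m\Bigl(1-\frac{\tan\omega}{\tan\psi}\Bigr).$$
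The objective therefore increases until $\psi=\omega$, where $s=\rho_*^{m/(m+1)}$, and decreases afterwards. For $\rho_*=0$ we have $\psi=\pi/2$, and the objective increases throughout. Imposing the lower bound on $s$ in (3) gives (iii). ∎

## B Technical Details for Section 4

**Proof of Theorem 3.**

**Step 1: Part (i).** The variables $\hat S$ and $\hat N$ are affine in the fitted coefficients, which are consistent. So the ratio in (5) converges in probability to $E(SN)/EN^2=\kappa/R$. Since $\hat\theta_1-\hat\theta_0=O_p(n^{-1/2})$, the influence function of $\hat\theta_*$ is $\{S-(\kappa/R)N\}/T$. Its variance is $(1-\kappa^2)/T$. On $\mathcal P_m(R)$, Theorem 2(i) gives $\kappa^2\ge\cos^2\bar\phi_m$.

**Step 2: Reduction to a Gaussian shift.** In each family below, the observed record is a function of the treatments and of normal inputs. This function does not depend on $\delta$. Given the treatments, the inputs have law $N(\delta\mu,I)$ for a bounded vector $\mu$ that depends on the treatments. Let $\mathcal I=E|\mu|^2$.

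Reveal the inputs to the analyst, which can only enlarge the set of tests. Under $P_0$, the log likelihood ratios for $\delta=\pm x/\sqrt n$ are
$$\pm x\sqrt{\mathcal I}\,\Lambda_n-x^2\mathcal I/2+o_p(1),$$
where $\Lambda_n$ converges in law to $N(0,1)$. By Theorem 15.1 of van der Vaart (1998), every subsequential limit of the rejection probabilities at these three values of $\delta$ is attained by a test based on one observation from $N(0,1)$ or $N(\pm x\sqrt{\mathcal I},1)$. The Neyman–Pearson lemma, applied against the equal mixture of the two alternatives, bounds the smaller power by $\Psi(x^2\mathcal I)$. So (6) holds whenever $\Gamma_*\le T/\mathcal I$.

In each family, the shift will add exactly $\delta c_t$ to $Y_t$ and leave $Z_t$ unchanged. Then $\theta=\delta$. The residuals, the controls and the $\sigma$-fields generated by the histories are those of the unshifted law, so every $P_\delta$ stays in the class.

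**Step 3: Part (ii).** Use (A.1) with $y=(0,1)^\top$, and write $d=(d_1,d_2)^\top$. Give $e_t$ mean $\delta c_t$, and give $W_1$ mean $\delta d_2/\nu$. The vector $(0,\delta c_t,\delta d_2/\nu)$ is orthogonal to the normal $(d_1,d_2,-\nu c_t)$, so the reflection fixes it. By induction, every $W_t$ is shifted by $\delta d_2/\nu$ and every $Y_t$ by $\delta c_t$. Here
$$\mathcal I=T+\frac{d_2^2}{\nu^2}\le T+\frac{1+R}{1-R}.$$

**Step 4: Part (iii).** When $w=1$, the path in Step 4 of A.3 ends at $\arccos R<\pi/2$. So some feasible pair has $\psi+m\omega=\bar\phi_m$, and $\sin\bar\phi_m>0$. Use (A.2) for this pair.

Give $e_t$ mean $\delta c_t/\sin\bar\phi_m$. Give the second coordinates of $\zeta_{1-m},\dots,\zeta_0$ mean $\delta/\sin\bar\phi_m$. The second coordinate of every $\zeta_t$ is then shifted by $\delta/\sin\bar\phi_m$. The second coordinate of $v(1)$ is $\sin\bar\phi_m$, so (A.3) shows that $c_tY_t$ is shifted by $\delta$. Since $c_t=\pm1$, the outcome $Y_t$ is shifted by $\delta c_t$. Here $\mathcal I=(T+m)/\sin^2\bar\phi_m$.

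**Step 5: Part (iv).** If $R\le1-w$, then $\psi=\pi/2$ is feasible for $m=0$, and (A.2) gives $Y_t=e_t$ whenever $c_t\ne0$. Give $e_t$ mean $\delta c_t$. Then $Y_t$ is shifted by $\delta c_t$, and $\mathcal I=T$.

In all three families, the outcomes are independent $N(\delta c_t,1)$ given the treatments, so (WA-e) holds. ∎
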